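# Hardness of Exact Rule Extraction from a Single Three-Neuron Construction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chorowski and Zurada showed that it is NP-hard to extract understandable rules that reproduce a neural network exactly, and that extracting very understandable rules stays NP-hard when the network is known to accept some input. Their proofs use two reductions, each simulating a layer of logic gates. This article obtains both theorems from one reduction. Its network has two hidden neurons and one output neuron, uses weights written in binary, and is verified by two inequalities. It works for any fixed transfer function that is nondecreasing, bounded and nonconstant. The argument combines two known ideas, which are credited below. The same authors' theorem on the minimum activation of a neuron is derived from a single identity.

**Index Terms**—Feedforward neural networks, rule extraction, NP-hardness, partition problem.

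## I. INTRODUCTION

A TRAINED neural network assigns classes without giving reasons. Rule extraction tries to supply them in a form that a person can question, for example by asking for a member of a class, or for the fewest conditions that guarantee membership.

Chorowski and Zurada [1] proposed the LORE method, whose rules are not required to follow the network away from the training samples. They justify this choice by proving that exact extraction is NP-hard (their Theorems 2 and 3), which we take as their main theoretical result. Their Theorem 1 supports the method itself, by describing a neuron with an unspecified feature. All three theorems are proved here, under the same numbers.

The hardness proofs in [1] simulate circuits of *and* and *or* gates. One starts from satisfiability and spends a hidden neuron on each clause. The other starts from the dominating set problem and spends one on each vertex. The complexity of rule extraction had been considered earlier by Golea [2]. Later, Barceló et al. [3] showed that the minimum sufficient reason problem for a given sample is $\Sigma_2^p$-complete for ReLU networks.

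Two works are closest to our argument. Bassan et al. [4] reduced subset sum to explanation problems for an ensemble of two perceptrons, so the use of two linear units to encode such a problem is not ours. Ordyniak et al. [5] derived hardness results from the fact that an empty explanation is valid only for a constant classifier, and we use this fact too. As for Theorem 1, moving a minimum weight into the constant term is a standard operation in weighted constraint satisfaction [6], and Marques-Silva et al. [7] explain linear classifiers by giving each free feature its worst value.

Our contribution is a simplification. We write down one sigmoidal network that tests whether an integer is nonzero. A question about one of its classes proves Theorem 2, and a question about the other proves Theorem 3. The only result assumed in this proof is Karp's theorem [8] that the following problem is NP-complete.

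**PARTITION.** Given positive integers $a_1,\dots,a_k$ in binary, decide whether $\sum_i a_ix_i=0$ for some $x\in\{-1,1\}^k$. We call such an $x$ a *partition*.

## II. DETAILED DESCRIPTION OF THE PROOFS

We use the model of [1]. There are $k$ features, each with finitely many values and with one network input per value. For a vector $X$, the block belonging to feature $F$ is written $X_F$. A *sample*, or valid input, is a binary vector with exactly one 1 in each block. A neuron with weights $W$ and bias $b$ computes

$$N(X)=s(X\cdot W-b).$$

The transfer function $s$ is fixed and nondecreasing, with finite limits $\alpha<\beta$ at $-\infty$ and $+\infty$. This covers the logistic, hyperbolic tangent and step functions.

A network has one hidden layer and rational parameters written in binary. Let $\bar f(X)$ be the excitation of its output neuron. The class of a sample $X$ is $\mathcal T$ when $\bar f(X)\ge0$, and $\mathcal F$ otherwise.

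### A. Minimum activation of a single neuron

Choose a feature $F$ and let $m=\min(W_F)$. Form a neuron $N'$, with weights $W'$ and bias $b'$, by subtracting $m$ from $b$ and from every entry of $W_F$. We will see that $N'$ is just $N$ with a default value for $F$.

**Theorem 1.** *For every sample $X$ we have $N'(X)=N(X)$. If $X'$ is $X$ with the block $X_F$ zeroed, then $N'(X')$ is the minimum of $N$ over all values of $F$, the other features being as in $X$.*

*Proof:* Let $E$ be the unit vector marking a value of $F$ of weight $m$. If the entries of $Z_F$ sum to $\sigma$, then $Z\cdot W'-b'=Z\cdot W-b+(1-\sigma)m$, so

$$N'(Z)=N\big(Z+(1-\sigma)E\big).\tag{1}$$

For $Z=X$ we have $\sigma=1$, and (1) gives $N(X)$. For $Z=X'$ we have $\sigma=0$, and (1) gives $N(X'+E)$. This is the minimum, since $E$ selects the least weight and $s$ is nondecreasing. ■

### B. Understandable rule sets

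A *condition* fixes the value of one feature. A set of conditions on distinct features is *sufficient* for a class if every sample meeting them belongs to that class. We can now restate Definition 5 of [1].

**Definition 1.** A rule set is *usable* if samples can be classified with it in polynomial time. It is *understandable* if it also yields, in polynomial time, a sample of any requested nonempty class. It is *very understandable* if it further yields, in polynomial time, a smallest sufficient set for such a class.

The algorithms answering these queries and their polynomial bounds are fixed by the rule format. A query about an empty class is stopped at its time bound. A rule set is *exact* if it agrees with the network on all samples.

Extraction is NP-hard in the following sense. One call to the extractor decides an NP-complete problem, with additional work polynomial in the instance and the returned rules. A polynomial-time extractor would therefore give $P=NP$.

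### C. One network for both hardness theorems

**Theorem 2.** *Extracting an exact, understandable rule set is NP-hard, even for networks with two hidden neurons and weights written in binary.*

**Theorem 3.** *For the same networks, extracting an exact, very understandable rule set is NP-hard, even if a sample of class $\mathcal T$ is supplied and only class $\mathcal T$ is queried.*

*Proof of both theorems:* Fix an integer $\lambda>0$ and a rational $\theta$, depending only on $s$, such that

$$2s(-\lambda)<\theta<s(\lambda)+\alpha.\tag{2}$$

They exist because the outer terms tend to $2\alpha$ and $\beta+\alpha$ as $\lambda\to\infty$.

Given an instance of PARTITION, let feature $i$ take the values $x_i=\pm1$. The integer $u=\sum_i a_ix_i$ is a weighted sum of the inputs, with weights $\pm a_i$. Hence

$$\bar f=s(2\lambda u-\lambda)+s(-2\lambda u-\lambda)-\theta\tag{3}$$

is a network with two hidden neurons, constructible in polynomial time.

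If $u=0$, then $\bar f=2s(-\lambda)-\theta<0$. Otherwise one argument of $s$ is at least $\lambda$, and $\bar f\ge s(\lambda)+\alpha-\theta>0$. Thus class $\mathcal F$ consists exactly of the partitions, and $x=(1,\dots,1)$ is a known sample of class $\mathcal T$.

For Theorem 2, ask the rules for a sample of class $\mathcal F$. A partition exists if and only if they return one, which we check by computing $u$.

For Theorem 3, ask the rules for a smallest sufficient set for $\mathcal T$. It is empty if and only if all samples have class $\mathcal T$, that is, if and only if no partition exists. ■

For the logistic function one may take $\lambda=1$ and $\theta=2/3$. The whole network is then $s(2u-1)+s(-2u-1)-2/3$.

## III. COMPARISON WITH EARLIER PROOFS

Table I lists what is needed to establish Theorems 2 and 3.

TABLE I
INGREDIENTS OF THE HARDNESS PROOFS

| | Proofs in [1] | Section II-C |
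|---|---|---|
| NP-complete problems used | 2 | 1 |
| Network constructions | 2 | 1 |
| Hidden neurons | one per clause or vertex | 2 |
| Verification of the network | simulation of a circuit | the two inequalities (2) |

The last row matters for sigmoidal neurons. They imitate logic gates only approximately, so a complete circuit simulation must bound an error summed over a growing hidden layer. In (3) there are only two terms, and the same constants serve every instance.

The reductions in [3] and [4] address explanations of a given sample, for ReLU networks and voting ensembles respectively. For smallest explanations they prove the finer result of $\Sigma_2^p$-hardness, through more involved constructions. Theorem 3 needs none of that machinery.

The networks built in [1] have two properties that the theorems there do not assert. They need only small weights, and the dominating set network is monotone. Appendix A recovers small weights for logistic networks of unrestricted width. We make no claim about monotone networks.

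For Theorem 1 the gain is modest. The original proof is already elementary, and identity (1) replaces its two separate computations.

## IV. CONCLUSIONS

Both hardness theorems of [1] follow from a network that tests whether an integer is zero. Exhibiting a sample of one class solves PARTITION, and so does finding the shortest rule for the other class. A second reduction is unnecessary, and the hidden layer need not grow with the instance.

## APPENDIX A
## VARIANTS OF THE HARDNESS THEOREMS

The proofs above are complete without this appendix. The following separate variants show that hardness does not depend on allowing an empty rule, on one reading of "smallest set of features", or on large weights.

*1) Both classes known to be nonempty:* Add a feature $y\in\{0,1\}$ and replace $u$ in (3) by $u-y\sum_i a_i$. Class $\mathcal F$ now consists of the sample with all features equal to 1, together with the samples $(x,0)$ for partitions $x$. The sample $(1,\dots,1,0)$ has class $\mathcal T$. A member of each class is thus known, and the empty set is never sufficient.

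If there is no partition, the single condition $y=0$ is sufficient for $\mathcal T$. If $x$ is a partition, then $(x,0)$, $(-x,0)$ and $(1,\dots,1,1)$ lie in $\mathcal F$. Between them they take every value of every feature, so no single condition is sufficient for $\mathcal T$. The size of a smallest sufficient set therefore decides PARTITION.

*2) Fewest active features:* The proof of Theorem 3 in [1] counts the features set to 1 in an accepted sample. For the monotone network used there, the least such count equals the size of a smallest sufficient set. To obtain hardness for this count directly, take the network of variant 1 and negate $\bar f$. Since $\bar f$ never vanishes on a sample, this exchanges the classes. The sample with all features equal to 1 now has class $\mathcal T$, and a sample of class $\mathcal T$ with fewer such features exists exactly when a partition does.

*3) Small weights:* Let $s$ be logistic and allow any number of hidden neurons. The same two queries then apply to a complemented form of the clause network of [1]. Take a CNF formula with $q\ge1$ clauses, in which no variable occurs twice in a clause. Satisfiability of such formulas is NP-complete [8]. Let $t_j$ count the true literals of clause $j$, and put

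$$\bar f=\sum_{j=1}^q s\big(2q(1-2t_j)\big)-\tfrac12 .$$

No parameter exceeds $4q$ in magnitude. If all clauses hold, the sum is at most $q\,s(-2q)<qe^{-2q}<1/2$. Otherwise it is at least $s(2q)>1/2$. Class $\mathcal F$ thus consists of the satisfying assignments, and falsifying the first clause gives a sample of class $\mathcal T$. Each of the two queries in Section II-C now decides satisfiability.
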